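# Limits of Toeplitz Low-Rank Approximation in Entrywise $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Musco and Sheth showed how to compute, from few noisy entries of a positive semidefinite (PSD) Toeplitz matrix $T\in\mathbb R^{d\times d}$, a low-rank Toeplitz approximation with near-optimal Frobenius error. We ask how far this extends to the entrywise $\ell_p$ norm, which for $p<2$ is less sensitive to outliers. Let $\mathrm{OPT}$ be the smallest $\ell_p$ error of an arbitrary rank-$k$ matrix.

Fix $1\le p<2$ and a small $\epsilon>0$. For all large $k$ and all $d\ge k^2$, we construct PSD Toeplitz matrices on which every Toeplitz matrix of rank at most $k^{1+c}$ has error above $k^{1/p-1/2-\epsilon}\,\mathrm{OPT}$, where $c=c(\epsilon)>0$. Every algorithm that reads at most $k^{1+c}$ entries loses the same factor, whatever the rank and structure of its output.

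The exponent is tight. We give a noise-robust algorithm that reads $\tilde O(k)$ entries and returns a Toeplitz matrix of rank $\tilde O(k)$ with error $\tilde O(k^{1/p-1/2})\,\mathrm{OPT}+\delta\|T\|_p$ on noiseless inputs. Here $\tilde O$ hides powers of $\log(2d/\delta)$. We bound the algorithm's queries, not its running time.

For $p>2$, Toeplitz rank $\tilde O(k)$ suffices for error $O(\mathrm{OPT})+\delta\|T\|_p$, but $\tilde O(k)$ queries do not. Thus $p=2$ is the only exponent at which nearly linearly many queries give a polylogarithmic approximation factor.

## 1 Introduction

A matrix $T\in\mathbb R^{d\times d}$ is Toeplitz if $T_{ij}$ depends only on $i-j$. The PSD Toeplitz matrices are exactly the covariance matrices of stationary signals. A low-rank Toeplitz approximation models such a signal by a few tones, and its short description makes sublinear algorithms possible.

### 1.1 Robust approximation in the Frobenius norm.

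Let $T_k$ be the best rank-$k$ approximation to a PSD Toeplitz matrix $T$. Kapralov et al. [KLM+23] proved that some Toeplitz matrix of rank $\tilde O(k)$ has error $O(\|T-T_k\|_F)+\delta\|T\|_F$. Musco and Sheth [MS24] gave a fast and robust algorithm. From entries of $T+E$, for an arbitrary noise matrix $E$, it finds a Toeplitz $\tilde T$ with
$$\|T-\tilde T\|_F\lesssim\max\{\|E\|_F,\|T-T_k\|_F\}+\delta\|T\|_F. \tag{1}$$
Its running time and output rank are $\mathrm{poly}(k,\log(d/\delta))$.

A few grossly corrupted entries can make (1) vacuous. The usual remedy in low-rank approximation is to use the entrywise norm $\|X\|_p=(\sum_{ij}|X_{ij}|^p)^{1/p}$ with $p<2$, most often $p=1$. The benchmark then becomes
$$\mathrm{OPT}=\min_{\operatorname{rank}L\le k}\|T-L\|_p .$$
We study the rank and the number of queries needed for (1) in these norms.

### 1.2 Our contributions.

All matrices in the four theorems are real. Our first result shows that the existence theorem behind (1) fails for every $p<2$.

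**Theorem 1 (Rank Lower Bound).** *Fix $1\le p<2$ and $0<\epsilon<1/p-1/2$. There is $c\in(0,1/2]$, with $c=\Omega(\epsilon^3/\log(1/\epsilon))$, such that the following holds for all sufficiently large $k$ and all $d\ge k^{1+2c}$. Some PSD Toeplitz $T\in\mathbb R^{d\times d}$ satisfies*
$$\|T-\tilde T\|_p>k^{1/p-1/2-\epsilon}\cdot\mathrm{OPT}+\tfrac1{400}\|T\|_p$$
*for every Toeplitz matrix $\tilde T$ of rank at most $k^{1+c}$.*

An algorithm might try to avoid Theorem 1 by returning an unstructured matrix. This does not help, even when there is no noise.

**Theorem 2 (Query Lower Bounds).** *Suppose a randomized adaptive algorithm reads at most $q$ entries of any PSD Toeplitz $T\in\mathbb R^{d\times d}$. Suppose that with probability at least $2/3$ it outputs a matrix $\hat T$, of any rank and structure, with*
$$\|T-\hat T\|_p\le\alpha\cdot\mathrm{OPT}+\tfrac1{400}\|T\|_p .$$

*(a) If $p,\epsilon,c,k,d$ are as in Theorem 1 and $q\le k^{1+c}$, then $\alpha>k^{1/p-1/2-\epsilon}$.*

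*(b) If $2<p\le\infty$, $k\ge2$ and $1\le q\le d/21$, then $\alpha\gtrsim q^{-1/p}\sqrt{k/\min\{p,\log(2q)\}}$.*

In particular, a constant factor needs $\Omega(\min\{d,k^{p/2}\})$ queries for fixed $2<p<\infty$ and large $k$. For $p=\infty$, no algorithm with $o(d)$ queries achieves a factor $o(\sqrt{k/\log d})$.

The exponent in Theorems 1 and 2(a) cannot be increased.

**Theorem 3 (Matching Robust Algorithm).** *Fix $1\le p\le2$. Let $T\in\mathbb R^{d\times d}$ be PSD Toeplitz, let $E$ be any fixed matrix, and let $1\le k\le d$ and $\delta\in(0,1)$. There is an algorithm that reads $\tilde O(k)$ entries of $T+E$ and outputs a symmetric Toeplitz $\tilde T$ of rank $\tilde O(k)$ such that, with probability at least $0.9$,*
$$\|T-\tilde T\|_p\le\tilde O(k^{1/p-1/2})\cdot\max\{\|E\|_p,\mathrm{OPT}\}+\delta\|T\|_p .$$

Finally, we bound the rank at which the loss disappears.

**Theorem 4 (Existence in All Entrywise Norms).** *Let $1\le p\le\infty$, let $T\in\mathbb R^{d\times d}$ be PSD Toeplitz, and let $1\le k\le d$ and $\delta\in(0,1)$. For every integer $s\ge k$ there is a symmetric Toeplitz $\tilde T$ of rank $\tilde O(s)$ with*
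$$\|T-\tilde T\|_p\lesssim\Big(1+\frac{k^{\max\{1/p,1/2\}}}{\sqrt s}\Big)\mathrm{OPT}+\delta\|T\|_p .$$

The table summarizes these results for fixed $p$, with additive error $\delta\|T\|_p$ and $\delta\le1/400$. The lower bounds hold for large $k$ and $d=k^2$.

| | Toeplitz rank for a constant factor | Best factor with $\tilde O(k)$ queries |
|---|---|---|
| $1\le p<2$ | between $k^{1+\Omega(1)}$ and $\tilde O(k^{2/p})$ | $k^{1/p-1/2\pm o(1)}$ |
| $p=2$ | $\tilde O(k)$ [KLM+23] | $\tilde O(1)$ |
| $2<p\le\infty$ | $\tilde O(k)$ | at least $k^{1/2-1/p-o(1)}$ |

Three questions remain open. For $p<2$, we do not determine the exact exponent in the first column. For $p>2$, we give no algorithm matching Theorem 2(b). For finite $p$, our lower bounds do not exclude a constant factor in $\mathrm{poly}(k,\log(d/\delta))$ time.

## 2 Technical overview

### 2.1 Hard instances from non-rigidity.

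A symmetric $N\times N$ circulant with random $\pm1$ entries becomes PSD once its diagonal is raised to about $\sqrt{N\log N}$. It contains about $N/2$ independent bits, so it cannot be learned from $o(N)$ entries. Counting sign patterns shows that it is also far from every Toeplitz matrix of rank $N/\log^2N$.

Nevertheless, it is close in $\ell_p$ to an unstructured matrix of rank $N^{1-\Omega(1)}$. The reason is that the Fourier matrix is not rigid: up to a low-rank term, each of its rows and columns has $\ell_1$ norm at most $N^\epsilon$. So the circulant is low-rank up to an error whose rows have $\ell_1$ norm about $N^{1/2+2\epsilon}$. Its own rows have $\ell_p$ norm about $N^{1/p}$. The ratio of these two quantities is the factor in Theorem 1.

### 2.2 A heavy-light decomposition in $\ell_p$.

Following [KLM+23, MS24], we cut the spectral measure of $T$ into cells and separate heavy cells from light ones. Those papers compare cell masses with the eigenvalue tail of $T$. For $p<2$ this tail can be far larger than $\mathrm{OPT}$ suggests, so we need a different comparison.

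**Splitting the error.** After deleting a few rows and columns, a matrix with small $\ell_p$ norm splits into a part with small Frobenius norm and a part with small spectral norm. This shows that only $O(k)$ cells are heavy.

**Controlling the light part.** The light part is again near a low-rank matrix, and it has small spectral norm. Averaging along diagonals, at each scale of distance from the corners, writes it as a small error plus a mixture of damped exponentials. Sampling from this mixture gives Theorem 4. Dropping it gives the factor in Theorem 3.

**Finding the heavy cells.** A Gaussian window makes the heavy part sparse on the Fourier grid. Since the spectral measure is nonnegative, the window cannot cancel a heavy cell. We locate these cells by compressed sensing and finish with $\ell_p$ regression.

### 2.3 Other related work.

Sublinear algorithms for Toeplitz and Hankel approximation [ELMM20, KLM+23, MS24, KMS25] use the Frobenius or spectral norm. Entrywise $\ell_p$ approximation of general matrices is studied in [SWZ17, CGK+17, ABH26], and structured rank-one fitting with an $\ell_1$ loss in [OPSB26]. We know of no earlier bounds comparing Toeplitz and unstructured rank-$k$ approximation in these norms for $p\ne2$.

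Alman and Williams [AW17] proved that the Walsh–Hadamard matrix is not rigid, and Dvir and Liu [DL19] treated Fourier and circulant matrices. Malykhin [Mal22] and Sinai [Sin26] developed $L_p$ versions. An $\ell_1$ approximation of the Fourier matrix with a power saving in rank is due to Malykhin [Mal26, Proposition 3.9]. We claim no novelty for Lemma 4.1, which is a form of that result, and we include a short proof of the form we need. The proof uses interpolation on typical weights, as in [AW17], and the spectra of tensor factors, which also appear in [Sin26]. The passage from Fourier matrices to circulants follows [DL19, Lemma 2.21].

The sampling arguments in Sections 4.3 and 5.3 are Maurey's empirical method [Pis81]. The exponent $p/2$ arising from Theorem 2(b) also occurs in active regression [MMWY22].

## 3 Notation and preliminaries

### 3.1 General and linear algebraic notation.

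Let $[n]=\{0,\dots,n-1\}$ and $e(x)=e^{2\pi\mathrm ix}$. Logarithms are natural, $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\log(2d/\delta)$. Set
$$\beta=\max\{0,\,1/p-1/2\}.$$

Matrices in the proofs may be complex. We write $\|X\|_{\rm op}$ for the spectral norm, $\|X\|_*$ for the nuclear norm, and $\|X\|_{(r)}$ for the sum of the $r$ largest singular values. Let $\|X\|_\square$ be the largest $\ell_1$ norm of a row or column. This norm is submultiplicative, and $\|X\|_{\rm op}\le\|X\|_\square$. For an $n\times n$ matrix, Hölder's inequality gives
$$\|X\|_p\le n^{2/p-1}\|X\|_F\quad(p\le2),\qquad\|X\|_F\le n^{1-2/p}\|X\|_p\quad(p\ge2).$$

The $d\times d$ matrix with entries $f(i-j)$ is $\mathrm{Toep}(f)$. Its diagonal $i-j=t$ has $u(t)=d-|t|$ entries. The map $\mathrm{sym}(X)=\mathrm{Re}(X+X^T)/2$ preserves Toeplitz structure and multiplies the rank by at most four. It does not increase the $\ell_p$ distance to a real symmetric matrix.

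### 3.2 Fourier analytic notation.

For a finite nonnegative measure $\nu$ on $[0,1)$, let $T_\nu=\mathrm{Toep}\big(\int e(\theta t)\,d\nu(\theta)\big)$. By the Carathéodory–Toeplitz theorem, every PSD Toeplitz $T$ equals some $T_\mu$. The total mass of $\mu$ is $T_{00}\le\|T\|_p$.

The *cells* are the intervals $I_j=[j/d,(j+1)/d)$ for $j\in[d]$. Given an integer $b\ge50$ and a set $J\subseteq[d]$, define
$$V_J=\operatorname{span}\{\mathrm{Toep}(t^\ell e(jt/d)):j\in J,\ \ell\in[b]\}.$$
The underlying space of sequences is translation invariant, so every member of $V_J$ has rank at most $b|J|$.

**Claim 3.1.** *(i) $\|T_\nu\|_{\rm op}\le14d\max_j\nu(I_j)$.*

*(ii) $\|T_\nu\|_F^2\lesssim d^2\sum_j\nu(I_j)^2$.*

*(iii) If $\nu$ is supported on the cells in $J$, then $T_\nu$ is entrywise within $e^{-b}\nu([0,1))$ of a member of $V_J$.*

*Proof.* Part (i) is Gallagher's large sieve argument [Gal67]. For $X(\theta)=\sum_{j\in[d]}\bar x_je(j\theta)$ we have $x^*T_\nu x=\int|X|^2d\nu$ and
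$$\sup_{I_j}|X|^2\le d\int_{I_j}|X|^2+2\int_{I_j}|X||X'|.$$
Summed over the cells, the right side is at most $(1+4\pi)d\|x\|_2^2$.

For (ii), $\|T_\nu\|_F^2=\iint|\sum_{i\in[d]}e(i(\theta-\theta'))|^2\,d\nu\,d\nu$. On two cells at cyclic distance $\Delta$, the integrand is $O(d^2/(1+\Delta^2))$. Now apply $2xy\le x^2+y^2$ to the cell masses.

For (iii), expand $e((\theta-j/d)t)$ to $b$ Taylor terms for $\theta\in I_j$. The remainder is at most $(2\pi)^b/b!\le e^{-b}$. ∎

For finitely supported $f:\mathbb Z\to\mathbb C$, let $\hat f(\theta)=\sum_tf(t)e(-\theta t)$. The *Wiener norm* $\|f\|_{\mathcal W}=\int_0^1|\hat f|$ is submultiplicative under pointwise products.

**Claim 3.2.** *(i) If $f$ is supported in $(-d,d)$, then $\|f\|_{\mathcal W}\lesssim\log(2d)\sum_{t\in\mathbb Z}|f(t+1)-f(t)|$.*

*(ii) The diagonal sums $f(t)=\sum_{i-j=t}X_{ij}$ of a matrix $X$ satisfy $\|f\|_{\mathcal W}\le\|X\|_*$.*

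*Proof.* For (i), summation by parts writes $f$ as a combination of indicators of intervals. Each has Wiener norm $O(\log(2d))$, by the standard bound on the Dirichlet kernel. For (ii), it suffices to treat $X=xy^*$. Then $|\hat f|=|\hat x||\hat y|$, and Cauchy–Schwarz applies. ∎

### 3.3 Sign patterns, sparse recovery and regression.

**Fact 3.3 ([War68, PR93]).** *Any $M$ real polynomials of degree at most $D$ in $v\le M$ variables realize at most $(8eDM/v)^v$ sign patterns in $\{-1,0,1\}^M$.*

**Fact 3.4 ([RV08]; see [FR13, Chapter 12]).** *There is an absolute constant $C_0$ with the following property. Let $t_a$, for $a\in[q]$, be independent and uniform modulo $d$, where $q\ge C_0\kappa\log^4(2d)$. Set $\Phi_{aj}=e(jt_a/d)$. With probability at least $0.99$, every $2\kappa$-sparse $z\in\mathbb C^d$ satisfies $\|\Phi z\|_2^2\ge\frac q2\|z\|_2^2$.*

**Fact 3.5 ([CD21] for $p=1$, [MMWY22] for $1<p<2$, [CP19] for $p=2$).** *Fix $1\le p\le2$. Given a subspace $V\subseteq\mathbb R^n$ of dimension $v$, an algorithm can read $O(v\operatorname{polylog}(2v))$ entries of any $y\in\mathbb R^n$ and return $z\in V$ such that $\|y-z\|_p\le2\min_{z'\in V}\|y-z'\|_p$ with probability at least $0.99$.*

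## 4 Lower Bounds

Section 4.1 approximates the Fourier matrix. Section 4.2 uses this approximation to prove Theorems 1 and 2(a). Section 4.3 proves Theorem 2(b).

### 4.1 Approximating the Fourier matrix.

Let $F_N$ be the unitary matrix with entries $N^{-1/2}e(xy/N)$.

**Lemma 4.1 (Variant of Proposition 3.9 of [Mal26]).** *For $0<\eta<1/2$ there are an odd integer $m\ge3$ and $c_0\in(0,1)$, with $c_0=\Omega(\eta^3/\log(1/\eta))$, such that the following holds. For all large $n$ and $N=m^n$, we can write $F_N=Y+L_0$ with $\|Y\|_\square\le N^\eta$ and $\operatorname{rank}L_0\le N^{1-c_0}$.*

*Proof.* Put $\gamma=\eta/4$. Choose an odd $m$ with $\sqrt m\ge14/\gamma$ and $3+\log m\le m^\gamma$. This is possible with $\log m=O(\gamma^{-1}\log(1/\gamma))$. Identify integers in $[N]$ with their base-$m$ digit vectors, and let $U=F_m^{\otimes n}$.

**Reduction to a tensor power.** Let $P=F_NU^*$ and $\mathcal D(\theta)=\frac1m\sum_{v\in[m]}e(v\theta)$. Summing digit by digit gives
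$$P_{xa}=\prod_{j\in[n]}\mathcal D\big(xm^{j-n}-a_j/m\big).$$
We have $|\mathcal D(\theta)|\le\min\{1,1/(2m\operatorname{dist}(\theta,\mathbb Z))\}$. Hence, for every $\theta$,
$$\sum_{v\in[m]}|\mathcal D(\theta+v/m)|\le3+\log m\le m^\gamma .$$
Every row of $P$ therefore has $\ell_1$ norm at most $N^\gamma$.

For a column, note that the $j$th factor depends only on the digits $x_0,\dots,x_{n-1-j}$. The last of these enters as $x_{n-1-j}/m$. Summing over $x_{n-1}$, then over $x_{n-2}$, and so on, gives the same bound. Thus $\|P\|_\square\le N^\gamma$.

**Approximating the tensor power.** Since $F_m^4=I$, we have $F_m=\mathrm i^{A_0}$ for a Hermitian $A_0$ with eigenvalues in $\{0,1,2,3\}$. Let $A$ be the sum of $n$ copies of $A_0$, one acting on each tensor factor. Then $U=\mathrm i^A$ and $\|A\|_\square\le3n\sqrt m$.

A uniformly random eigenvalue of $A$ is a sum of $n$ independent integers in $[0,3]$. Let $\bar a$ be its mean, and put $a=\lceil\bar a-\gamma n\rceil$ and $\ell=\lceil2\gamma n\rceil$. By Hoeffding's inequality, at most $2Ne^{-2\gamma^2n/9}$ eigenvalues lie outside $\{a,\dots,a+\ell\}$. Define
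$$S=\mathrm i^a\sum_{s=0}^{\ell}\frac{(\mathrm i-1)^s}{s!}\prod_{v=0}^{s-1}\big(A-(a+v)I\big).$$
By the binomial theorem, $S$ and $U$ agree on every eigenspace of $A$ with eigenvalue in $\{a,\dots,a+\ell\}$. So for large $n$, the matrix $U-S$ has rank at most $N^{1-c_0}$, where $c_0=\gamma^2/(5\log m)$.

For large $n$, each factor $A-(a+v)I$ has $\square$-norm at most $7n\sqrt m$, and $\ell\le3\gamma n$. Therefore
$$\|S\|_\square\le\sum_{s\le\ell}\frac{(10n\sqrt m)^s}{s!}\le\Big(\frac{10en\sqrt m}{\ell}\Big)^{\ell}\le\Big(\frac{14\sqrt m}{\gamma}\Big)^\ell\le N^{3\gamma}.$$
Take $Y=PS$ and $L_0=P(U-S)$. ∎

### 4.2 The hard instance for $p<2$.

Apply Lemma 4.1 with $\eta=\epsilon/3$, and set $c=c_0/2$. Let $N$ be the largest power of $m$ with $N\le k^{1+2c}$. For large $k$,
$$N\le d,\qquad4N^{1-c_0}\le k,\qquad k^{1+c}\le N/\log^2N .$$
Put $M=(N-1)/2$ and $\lambda=4\sqrt{N\log N}$. Draw independent uniform signs $\sigma_1,\dots,\sigma_M$. Let $f$ be the even $N$-periodic sequence with $f(0)=\lambda$ and $f(t)=\sigma_t$ for $1\le t\le M$.

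The instance is $T=\mathrm{Toep}(f)$. Let $T^\circ$ be its leading $N\times N$ block, which is circulant. Then $T$ is a principal submatrix of a $\lceil d/N\rceil\times\lceil d/N\rceil$ array of copies of $T^\circ$. It contains at least $d^2/(4N^2)$ complete copies. Since $p<2$, for large $k$ we have
$$d^2\le\|T\|_p^p\le d^2(1+2\lambda^p/N)\le2d^2. \tag{2}$$

**Lemma 4.2.** *With probability $1-o(1)$, the matrix $T$ is PSD and $k^{\beta-\epsilon}\,\mathrm{OPT}\le\|T\|_p/400$.*

*Proof.* The eigenvalues of $T^\circ$ are $\lambda+2\sum_t\sigma_t\cos(2\pi jt/N)$. By Hoeffding's inequality and a union bound, they all lie in $[0,2\lambda]$ with probability at least $1-2N^{-3}$. In that case $T^\circ$ and $T$ are PSD.

Write $T^\circ=F_NDF_N^*$ with $D$ diagonal. Lemma 4.1 gives
$$T^\circ=YDY^*+YDL_0^*+L_0DF_N^* .$$
Let $Z=\mathrm{Re}(YDY^*)$. Taking real parts shows that $\operatorname{rank}(T^\circ-Z)\le4N^{1-c_0}\le k$. Each row of $Z$ has $\ell_p$ norm at most $\|Z\|_\square\le2\lambda N^{2\eta}$.

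Repeating $T^\circ-Z$ periodically does not increase its rank. Hence
$$\mathrm{OPT}\le(2d/N)^{2/p}N^{1/p}\cdot2\lambda N^{2\eta}\le32\,d^{2/p}N^{2\epsilon/3-\beta}\sqrt{\log N}.$$
For large $k$ this is at most $d^{2/p}N^{\epsilon-\beta}/400$. Finally use $N\ge k$, $\epsilon<\beta$ and (2). ∎

**Lemma 4.3.** *With probability $1-o(1)$, every real $N\times N$ Toeplitz matrix $B$ of rank at most $r=\lfloor N/\log^2N\rfloor$ satisfies $\|T^\circ-B\|_p^p\ge N^2/20$.*

*Proof.* Write $B_{ij}=g(i-j)$. The first $r+1$ columns are dependent, so $\sum_{j=0}^ra_jg(i-j)=0$ for all $i\in[N]$, with some $a_j\ne0$. Solve for the term with the first nonzero coefficient. Since $r\le M$, this gives real numbers $a'_1,\dots,a'_r$ with
$$g(t)=\sum_{j=1}^ra'_jg(t-j)\qquad(0\le t\le M).$$
Thus $g(1),\dots,g(M)$ are fixed polynomials of degree at most $M+2\le N$ in the $2r$ variables $a'_1,\dots,a'_r,g(-1),\dots,g(-r)$. By Fact 3.3, they have at most $N^{6r}=e^{o(N)}$ sign patterns.

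A fixed pattern differs from $\sigma$ in at most $M/4$ positions with probability at most $e^{-M/8}$. So with probability $1-o(1)$, every pattern differs from $\sigma$ in more than $M/4$ positions. At each such position $t$ we have $|g(t)-\sigma_t|\ge1$, and diagonal $t$ has at least $N/2$ entries. The total is at least $MN/8\ge N^2/20$. ∎

*Proof of Theorem 1.* Fix signs for which both lemmas hold. Let $\tilde T$ be Toeplitz of rank at most $k^{1+c}$. Each of its contiguous $N\times N$ blocks is Toeplitz of rank at most $r$. Summing Lemma 4.3 over the complete copies of $T^\circ$ gives $\|T-\tilde T\|_p^p\ge d^2/80$. By (2), $\|T-\tilde T\|_p\ge\|T\|_p/160$. By Lemma 4.2, the right side of the inequality in the theorem is at most $\|T\|_p/200$. ∎

*Proof of Theorem 2(a).* Fix the algorithm's random bits and run it on the random $T$. A query reveals at most one sign, and $q\le M/2$ for large $k$. Given the transcript, the unseen signs are independent and uniform, and there are at least $M/2$ of them.

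For an unseen $t$, let $\mathcal Z_t$ be the set of entries with $i-j\equiv\pm t\pmod N$. These sets are disjoint, and $|\mathcal Z_t|\ge d^2/(2N)$. By the triangle inequality, at least one value of $\sigma_t$ makes
$$\sum_{(i,j)\in\mathcal Z_t}|T_{ij}-\hat T_{ij}|^p\ge|\mathcal Z_t| .$$
By Hoeffding's inequality, this happens for at least $M/5$ values of $t$ with probability $1-o(1)$. Then $\|T-\hat T\|_p^p\ge d^2/25$, so $\|T-\hat T\|_p\ge\|T\|_p/50$.

Suppose $\alpha\le k^{\beta-\epsilon}$. By Lemma 4.2, with probability $1-o(1)$ the input is PSD and the permitted error is at most $\|T\|_p/200$. Averaging over the random bits contradicts the success probability $2/3$. ∎

### 4.3 The hard instance for $p>2$.

*Proof of Theorem 2(b).* Let $N=20q+1\le d$. Choose $s\in\{1,\dots,10q\}$ and $\sigma\in\{-1,1\}$ uniformly. Let $T=\mathrm{Toep}(f)$, where $f$ is $N$-periodic, $f(0)=2$, $f(\pm s)=\sigma$, and $f$ vanishes on the other residues. Each residue class of $i-j$ contains between $d^2/(4N)$ and $2d^2/N$ entries. Hence
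$$(d^2/N)^{1/p}\le\|T\|_p\le4(d^2/N)^{1/p}.$$

We have $f(t)=\sum_{j\in[N]}w_j\cos(2\pi jt/N)$, where $w_j=(2+2\sigma\cos(2\pi js/N))/N$. The weights are nonnegative and sum to $2$, so $T$ is PSD.

Sample $\lfloor k/2\rfloor$ indices independently with probabilities $w_j/2$, and average the sequences $2\cos(2\pi jt/N)$. The resulting Toeplitz matrix has rank at most $k$. Each entry of its error is subgaussian with variance proxy $O(1/k)$, and there are at most $N$ distinct entries. The moment bound and the union bound for subgaussian variables give
$$\mathrm{OPT}\lesssim d^{2/p}\sqrt{\min\{p,\log N\}/k}\lesssim q^{1/p}\sqrt{\min\{p,\log(2q)\}/k}\;\|T\|_p .$$

Fix the algorithm's random bits. Until it queries a residue $\pm s$, its queries follow a fixed sequence. So it finds such a residue with probability at most $1/10$. Otherwise its output does not depend on $\sigma$, and for one value of $\sigma$ its error is at least $(d^2/2N)^{1/p}\ge\|T\|_p/6$.

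The error is therefore at least $\|T\|_p/6$ with probability at least $0.45>1/3$. So some instance has $\alpha\,\mathrm{OPT}\ge(\frac16-\frac1{400})\|T\|_p$, which proves the bound. ∎

## 5 Matching Upper Bounds

Section 5.1 proves the heavy-light decomposition, and Section 5.2 analyzes its light part. Sections 5.3 and 5.4 derive Theorems 4 and 3.

Assume $T=T_\mu\ne0$, since the zero matrix needs no existence proof and the analysis of the algorithm is unchanged for any $\omega>0$ bounding $\|E\|_p$. For Theorem 4, take $E=0$. With $C$ a large absolute constant, set
$$b=\lceil C\log(2d/\delta)\rceil,\qquad\omega=\mathrm{OPT}+\|E\|_p+d^4e^{-b}\|T\|_p,\qquad\rho_n=k^\beta n^{1-2/p}\omega .$$
The factors hidden by $\tilde O$ in the error bounds below are fixed powers of $b$. For large $C$ we have $\tilde O(k)\,d^4e^{-b}\le\delta$, so it suffices to bound errors in terms of $\omega$. Write $T=L+Z$ with $\operatorname{rank}L\le k$ and $\|Z\|_p=\mathrm{OPT}$.

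### 5.1 Heavy-light decomposition.

Let $K=C_1k$ for a large absolute integer $C_1$. Let $J_0$ index the $K$ cells of largest $\mu$-mass, or all cells if $K\ge d$. Let $\mu_H$ be the restriction of $\mu$ to these cells. The *light part* is the PSD Toeplitz matrix $G=T-T_{\mu_H}$.

**Lemma 5.1.** $\|G\|_{\rm op}\lesssim\rho_d/\sqrt k$.

We first prove a claim that is also used in the next subsection.

**Claim 5.2.** *Let $X$ be $n\times n$ with $\|X\|_p\le2\omega$, and let $0<\zeta\le1/4$. After deleting at most $\zeta n$ rows and at most $\zeta n$ columns, the remaining matrix equals $X_1+X_2$, where $\|X_1\|_F\lesssim\rho_n$ and $\sqrt k\,\|X_2\|_{\rm op}\lesssim\rho_n/\zeta$.*

*Proof.* For $p\ge2$, take $X_1=X$ and apply Hölder's inequality.

For $p<2$, delete each row and column whose entries have $p$th powers summing, in modulus, to more than $(2\omega)^p/(\zeta n)$. Let $X_1$ contain the remaining entries of modulus at most $\xi=(k/n^2)^{1/p}\omega$, and let $X_2$ contain the others. Then
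$$\|X_1\|_F^2\le\xi^{2-p}(2\omega)^p\lesssim\rho_n^2,\qquad\|X_2\|_\square\le\frac{\xi^{1-p}(2\omega)^p}{\zeta n}\lesssim\frac{\rho_n}{\zeta\sqrt k}.\qquad∎$$

*Proof of Lemma 5.1.* Let $\tau$ be the largest mass of a cell outside $J_0$. By Claim 3.1(i), it suffices to prove $\sqrt k\,\tau d\lesssim\rho_d$. We may assume that such cells exist and that $\tau>0$.

Apply Claim 5.2 to $Z$ with $\zeta=1/4$, and intersect the surviving row and column sets. This gives $R\subseteq[d]$ with $|R|\ge d/2$ and
$$Z_{R,R}=X_1+X_2,\qquad\|X_1\|_F+\sqrt k\|X_2\|_{\rm op}\lesssim\rho_d .$$
Scale down $\mu_H$ on each of its $K$ cells to obtain a measure $\nu\le\mu$ with mass exactly $\tau$ in each. Put $B=(T_\nu)_{R,R}$. Then $0\preceq B\preceq T_{R,R}$, $\operatorname{tr}B\le K\tau d$ and $\|B\|_{\rm op}\le14\tau d$.

If $\theta,\theta'$ lie in the same quarter of a cell, then $|\sum_{i\in R}e(i(\theta-\theta'))|\ge|R|/\sqrt2$. The squared masses of the four quarters sum to at least $\tau^2/4$. Hence
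$$\|B\|_F^2=\iint\Big|\sum_{i\in R}e(i(\theta-\theta'))\Big|^2d\nu\,d\nu\ge K\tau^2d^2/32 .$$

Let $P$ be the orthogonal projection onto $\ker L_{R,R}$, which has codimension at most $k$. Put $B'=PBP$. Then $\|B-B'\|_F\le2\sqrt k\|B\|_{\rm op}$. For large $C_1$ it follows that $\|B'\|_F\gtrsim\sqrt K\tau d$, and so $\operatorname{tr}B'\lesssim\sqrt K\|B'\|_F$.

Since $B'\succeq0$ and $\operatorname{tr}(B'L_{R,R})=0$,
$$\|B'\|_F^2=\operatorname{tr}(B'B)\le\operatorname{tr}(B'T_{R,R})=\operatorname{tr}(B'Z_{R,R})\le\|B'\|_F\|X_1\|_F+\operatorname{tr}(B')\|X_2\|_{\rm op}.$$
Dividing by $\|B'\|_F$ gives $\sqrt K\tau d\lesssim\|B'\|_F\lesssim\rho_d$. ∎

By Claim 3.1(iii), some $H\in V_{J_0}$ satisfies $\|T_{\mu_H}-H\|_p\le\omega$. With $L'=L-H$, we obtain
$$G=L'+Z',\qquad\operatorname{rank}L'\le r:=k+bK=\tilde O(k),\qquad\|Z'\|_p\le2\omega. \tag{3}$$

### 5.2 Structure of the light part.

We partition the diagonals into $O(\log(2d))$ *bands* $\Gamma$. Each band has an associated $n\times n$ block of the matrix.

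- The central band is $\{|t|\le d/2\}$. Its block is the whole matrix, with $n=d$.
- For each power of two $n<d$ and each sign, there is a band $\{t:\pm t>d/2,\ n/2<u(t)\le n\}$. Its block is the bottom-left $n\times n$ corner for $+$, and the top-right corner for $-$.

For every $t\in\Gamma$, the block contains all of diagonal $t$, and $n/2\le u(t)\le n$.

**Lemma 5.3.** *We can write $G=\mathrm{Toep}(h)+\sum_\Gamma\mathrm{Toep}(g_\Gamma)$, where $g_\Gamma$ is supported on $\Gamma$ and the following hold.*

1. *$\|\mathrm{Toep}(h)\|_p\le4\omega$.*
2. *If $p\le2$, then $\|\mathrm{Toep}(g_\Gamma)\|_F=\tilde O(\rho_n)$ for each band, and $\|G\|_p=\tilde O(k^\beta\omega)$.*
3. *For every $p$ and each band, $\|g_\Gamma\|_{\mathcal W}=\tilde O(\sqrt k\,\rho_n/n)$.*

*Proof.* Fix a band and its block $Q$. Apply Claim 5.2 to $Z'_Q$ with $\zeta=c_1/\log^2(2d)\le1/8$, for a small absolute constant $c_1$. Let $Q'\subseteq Q$ be the surviving rectangle, so that $Z'_{Q'}=X_1+X_2$.

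Let $v(t)$ and $v'(t)$ count the entries of $Q$ and $Q'$ on diagonal $t$. For $t\in\Gamma$, we have $v(t)=u(t)$ and $v'(t)\ge u(t)-2\zeta n\ge u(t)/2$. For such $t$, define $g_\Gamma(t)$ and $h(t)$ as the averages of $L'$ and $Z'$ over these $v'(t)$ entries. Since $G$ is Toeplitz, (3) gives the stated decomposition. Jensen's inequality gives $\|\mathrm{Toep}(h)\|_p\le2\|Z'\|_p$, which is point 1.

**The case $p\le2$.** Take the inner product of $L'_{Q'}=G_{Q'}-X_1-X_2$ with $L'_{Q'}$, and use $\|L'_{Q'}\|_*\le\sqrt r\|L'_{Q'}\|_F$. Since $\rho_d\le\rho_n$, this gives
$$\|L'_{Q'}\|_F\le\sqrt r\,(\|G\|_{\rm op}+\|X_2\|_{\rm op})+\|X_1\|_F=\tilde O(\rho_n).$$
By Jensen's inequality, $\|\mathrm{Toep}(g_\Gamma)\|_F\le\sqrt2\|L'_{Q'}\|_F$. The matrix $\mathrm{Toep}(g_\Gamma)$ is supported on $Q$, so its $\ell_p$ norm is $\tilde O(n^{2/p-1}\rho_n)=\tilde O(k^\beta\omega)$. Summing over the bands proves point 2. We also obtain
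$$\|L'_{Q'}\|_*=\tilde O(\sqrt k\,\rho_n). \tag{4}$$

**The case $p>2$.** We show that (4) still holds. Every $n\times n$ block of $Z'$ has Frobenius norm at most $2\rho_n$. By (3) and Lemma 5.1,
$$\|L'\|_*\le r\|G\|_{\rm op}+\sqrt r\|Z'\|_F=\tilde O(\sqrt k\,\rho_d).$$
There are at least $d/(2n)$ disjoint contiguous principal $n\times n$ blocks. On each of them, $G$ equals the same matrix $G_n$. The nuclear norms of the corresponding blocks of $L'$ sum to at most $\|L'\|_*$. Choosing the smallest one, and using $(n/d)\rho_d\le\rho_n$, gives
$$\|G_n\|_{(r)}\le(2n/d)\|L'\|_*+2\sqrt r\rho_n=\tilde O(\sqrt k\,\rho_n).$$

Since $G$ is PSD and Toeplitz, $G_Q=Y_1^*Y_2$ for matrices with $Y_1^*Y_1=Y_2^*Y_2=G_n$. For matrices $U_1,U_2$ with $\min\{r,n\}$ orthonormal columns,
$$|\operatorname{tr}(U_1^*G_QU_2)|\le\|Y_1U_1\|_F\|Y_2U_2\|_F\le\|G_n\|_{(r)}.$$
Thus $\|G_Q\|_{(r)}\le\|G_n\|_{(r)}$. Now $\|L'_{Q'}\|_*\le\|L'_Q\|_{(r)}\le\|G_Q\|_{(r)}+2\sqrt r\rho_n$, which proves (4).

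**The Wiener norm.** The sequence $g_\Gamma$ is the product of $\mathbf 1_\Gamma/v'$ and the diagonal sums of $L'_{Q'}$. By (4) and Claim 3.2(ii), it remains to show that $\|\mathbf 1_\Gamma/v'\|_{\mathcal W}\lesssim\log(2d)/n$.

The sequence $\psi=\mathbf 1_\Gamma/u$ has total variation $O(1/n)$, so $\|\psi\|_{\mathcal W}\lesssim\log(2d)/n$. The indicator matrix of $Q\setminus Q'$ has rank at most two and at most $2\zeta n^2$ ones. Its nuclear norm is at most $2\sqrt\zeta\,n$, so $\|v-v'\|_{\mathcal W}\le2\sqrt\zeta\,n$. For small $c_1$ we get $\|\psi(v-v')\|_{\mathcal W}\le1/2$. The series
$$\mathbf 1_\Gamma/v'=\psi\sum_{j\ge0}\big(\psi(v-v')\big)^j$$
then gives $\|\mathbf 1_\Gamma/v'\|_{\mathcal W}\le2\|\psi\|_{\mathcal W}$. ∎

### 5.3 Existence of a Toeplitz approximation.

*Proof of Theorem 4.* Fix a band $\Gamma$. Set $a(t)=1$ for the central band, and $a(t)=e^{-(d\mp t)/n}$ for a corner band with sign $\pm$. Since $\sum_{j\ge1}je^{-j/n}\lesssim n^2$, we have $\|\mathrm{Toep}(a)\|_p\lesssim n^{2/p}$ in both cases.

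The sequence $\mathbf 1_\Gamma/a$ has total variation $O(1)$. By Claim 3.2(i) and Lemma 5.3, the sequence $\phi=g_\Gamma/a$ satisfies
$$W:=\|\phi\|_{\mathcal W}=\tilde O(k^{1/2+\beta}n^{-2/p}\omega).$$
If $W=0$, put $\tilde\phi=0$. Otherwise draw $s'$ independent frequencies $\theta$ from the density $|\hat\phi|/W$. Let $\tilde\phi(t)$ be the average of the terms $W\frac{\hat\phi(\theta)}{|\hat\phi(\theta)|}e(\theta t)$. Each term has modulus $W$ and mean $\phi(t)$. By Hoeffding's inequality and a union bound, some outcome has
$$\max_{|t|<d}|\phi(t)-\tilde\phi(t)|\lesssim W\sqrt{\log(2d)/s'} .$$

The sequence $a\tilde\phi$ is a sum of $s'$ geometric sequences. So $B_\Gamma=\mathrm{Toep}(a\tilde\phi)$ has rank at most $s'$, and
$$\|\mathrm{Toep}(g_\Gamma)-B_\Gamma\|_p=\tilde O\big(k^{1/2+\beta}\omega/\sqrt{s'}\big).$$
Take $s'$ to be $s$ times a sufficiently large fixed power of $b$. These errors then sum, over all bands, to $O(k^{1/2+\beta}\omega/\sqrt s)$.

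The matrix $\tilde T=\mathrm{sym}(H+\sum_\Gamma B_\Gamma)$ has rank $\tilde O(s)$. Its error is at most $\omega+4\omega+O(k^{1/2+\beta}\omega/\sqrt s)$. Since $1/2+\beta=\max\{1/p,1/2\}$, the theorem follows. ∎

### 5.4 Robust recovery from nearly linearly many entries.

Let $1\le p\le2$. Put $\kappa=(2b+1)K$, $q=\lceil C_0\kappa\log^4(2d)\rceil$ and $w(t)=\exp(-4bt^2/d^2)$.

**Algorithm 1.**

1. For each $a\in[q]$, independently draw a uniform integer $t_a\in(-d/2,d/2]$. Query a uniform entry $(i_a,j_a)$ of $T+E$ on diagonal $t_a$. Set $y_a=w(t_a)(T+E)_{i_aj_a}$.
2. With $\Phi$ as in Fact 3.4, find a $\kappa$-sparse $\tilde x\in\mathbb C^d$ minimizing $\|\Phi\tilde x-y\|_2$. Let $J$ be its support.
3. Apply Fact 3.5 to the target $T+E$ and the real subspace $\mathrm{sym}(V_J)$. Return the result $\tilde T$.

The subspace in step 3 has dimension at most $2b\kappa$, and its members have rank at most $4b\kappa$. So the number of queries and the output rank are $\tilde O(k)$. To bound the error, we first show that the windowed heavy part is sparse.

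**Claim 5.4.** *There is a nonnegative $\kappa$-sparse $x\in\mathbb R^d$ such that $x_j\gtrsim\mu(I_j)/\sqrt b$ for all $j\in J_0$, and*
$$\Big|w(t)\int e(\theta t)\,d\mu_H-\sum_{j\in[d]}x_je(jt/d)\Big|\lesssim e^{-b}\|T\|_p\qquad(|t|\le d/2).$$

*Proof.* Let $\chi(z)=\sqrt{\pi/(4b)}\exp(-\pi^2z^2/(4b))$. Poisson summation gives
$$\sum_{n\in\mathbb Z}w(t+nd)\,e(\theta(t+nd))=\sum_{j\in\mathbb Z}\chi(j-d\theta)\,e(jt/d).$$
For $|t|\le d/2$, the terms with $n\ne0$ total $O(e^{-b})$. So do the terms with $|j-d\theta|>b$. Discard both groups, integrate against $\mu_H$, and collect the indices $j$ modulo $d$. This defines $x$.

Each heavy cell contributes to at most $2b+1$ coordinates. All contributions are nonnegative, so $x_j\ge\chi(1)\mu(I_j)$ for $j\in J_0$. ∎

*Proof of Theorem 3.* Let $g$ be the sequence from Lemma 5.3 for the central band. By Claim 5.4,
$$(y-\Phi x)_a=w(t_a)\big(g(t_a)+h(t_a)+E_{i_aj_a}\big)+O(e^{-b}\|T\|_p).$$
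Each sample equals any given entry with probability at most $2/d^2$. By Lemma 5.3 and Markov's inequality, with probability at least $0.98$ we have both
$$\sum_a|g(t_a)|^2=\tilde O(q\rho_d^2/d^2)\qquad\text{and}\qquad\sum_a|h(t_a)+E_{i_aj_a}|^p\lesssim q\omega^p/d^2 .$$
The $\ell_2$ norm of a vector is at most its $\ell_p$ norm. Also $w\le1$, $q=\tilde O(k)$ and $\rho_d/d=k^\beta d^{-2/p}\omega$. Therefore
$$q^{-1/2}\|y-\Phi x\|_2\le\tilde O(\rho_d/d)+O(q^\beta d^{-2/p}\omega)+O(\omega/d^4)=\tilde O(\rho_d/d).$$

The minimality of $\tilde x$ gives $\|\Phi(\tilde x-x)\|_2\le2\|y-\Phi x\|_2$. On the event in Fact 3.4, it follows that $\|\tilde x-x\|_2=\tilde O(\rho_d/d)$. Since $\tilde x$ vanishes outside $J$,
$$\sum_{j\in J_0\setminus J}\mu(I_j)^2\lesssim b\,\|\tilde x-x\|_2^2=\tilde O(\rho_d^2/d^2).$$
By Claim 3.1(ii), the heavy cells missed by $J$ contribute a matrix of Frobenius norm $\tilde O(\rho_d)$. Its $\ell_p$ norm is $\tilde O(k^\beta\omega)$.

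The light part has $\ell_p$ norm $\tilde O(k^\beta\omega)$ by Lemma 5.3. The cells in $J_0\cap J$ contribute a matrix within $\omega$ of $V_J$, by Claim 3.1(iii). So $T$ is within $\tilde O(k^\beta\omega)$ of $V_J$, and hence of $\mathrm{sym}(V_J)$. When step 3 succeeds,
$$\|T-\tilde T\|_p\le3\|E\|_p+2\min_{X\in\mathrm{sym}(V_J)}\|T-X\|_p=\tilde O(k^\beta\omega).$$
All the required events hold together with probability at least $0.96$. ∎

## References

[ABH26] P. Anderson, A. Bakshi, S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699.

[AW17] J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.

[CD21] X. Chen, M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. COLT 2021.

[CGK+17] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, D. Woodruff. Algorithms for $\ell_p$ low-rank approximation. ICML 2017.

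[CP19] X. Chen, E. Price. Active regression via linear-sample sparsification. COLT 2019.

[DL19] Z. Dvir, A. Liu. Fourier and circulant matrices are not rigid. arXiv:1902.07334.

[ELMM20] Y. Eldar, J. Li, C. Musco, C. Musco. Sample efficient Toeplitz covariance estimation. SODA 2020.

[FR13] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[Gal67] P. X. Gallagher. The large sieve. *Mathematika* 14, 1967.

[KLM+23] M. Kapralov, H. Lawrence, M. Makarov, C. Musco, K. Sheth. Toeplitz low-rank approximation with sublinear query complexity. SODA 2023.

[KMS25] M. Kapralov, C. Musco, K. Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418.

[Mal22] Yu. Malykhin. Widths and rigidity. arXiv:2205.03453.

[Mal26] Yu. Malykhin. Low-dimensional approximation of uniformly bounded orthonormal systems. arXiv:2609.37790.

[MMWY22] C. Musco, C. Musco, D. Woodruff, T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. FOCS 2022.

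[MS24] C. Musco, K. Sheth. Sublinear time low-rank approximation of Toeplitz matrices. SODA 2024.

[OPSB26] G. Orfanidis, D. Pados, G. Sklivanitis, E. Bentley. Hankel and Toeplitz rank-1 decomposition of arbitrary matrices with applications to signal direction-of-arrival estimation. arXiv:2604.26787.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[PR93] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.

[RV08] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.

[Sin26] A. Sinai. Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$. arXiv:2608.12170.

[SWZ17] Z. Song, D. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. STOC 2017.

[War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
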